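# Necessary and Sufficient Conditions for Strict Shifted Passivity of Port-Hamiltonian Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Monshizadeh, Monshizadeh, Ortega and van der Schaft proved that a port-Hamiltonian system with strictly convex Hamiltonian is shifted passive if a certain map is monotone. We give conditions that are both necessary and sufficient for strict shifted passivity, over all smooth storage functions and without convexity. The input matrix is constant, and the interconnection and dissipation matrices obey a growth bound. Monotonicity is needed only on average, together with a condition on the linearization and one at infinity. For strongly convex Hamiltonians of quadratic growth that meet the condition at infinity, proportional output feedback can enforce the property exactly when the system is minimum phase. For quadratic affine systems that pass a matrix test at infinity, the property is equivalent to feasibility of one member of a sequence of semidefinite programs. We apply the results to a synchronous generator, a rigid body, and a shifted passive system that has no polynomial storage function.

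## 1. Introduction

Passivity limits the energy that can be drawn from a system, and it survives feedback interconnection [2, 3]. When a plant operates at a nonzero steady state, the useful property is passivity between the deviations of the input and the output from their steady-state values. This is called *shifted passivity*. A port-Hamiltonian (pH) model has an energy balance built in, but it need not be shifted passive.

Jayawardhana et al. [4] established shifted passivity for convex Hamiltonians and constant matrices, with the shifted Hamiltonian as storage function. An earlier construction [5] relies on integrability conditions. Our starting point is the theorem of Monshizadeh et al. [1, Proposition 3]. It admits state-dependent interconnection and dissipation matrices under a monotonicity hypothesis, and [1] names the reduction of conservatism as future work. Related monotonicity results appear in [6, 7], feedback designs in [8, 9], and a search over polynomial storage functions in [10]. The Hill–Moylan type characterizations in [6, 8] are exact, but they require a global storage function to be supplied.

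This paper makes three contributions.

1. Under a growth bound, Theorem 6 characterizes strict shifted passivity by a condition at the equilibrium, a condition at infinity, and an averaged form of the monotonicity in [1]. It also shows that any certificate at infinity can then be completed to a global storage function by a bounded rational term. Proposition 7 gives a class of systems for which the condition at infinity is automatic.
2. For strongly convex Hamiltonians of quadratic growth, Theorem 10 determines when a constant output gain achieves strict shifted passivity.
3. For quadratic affine systems that pass a matrix test at infinity, Theorem 12 extends the matrix inequality of [1] to a sequence of semidefinite programs that detects every strictly shifted passive system.

Section 5.3 gives a system covered by these results for which the condition of [1] fails for every output gain, as does every polynomial storage function.

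Several ideas come from earlier work. Testing dissipation on closed motions underlies cyclo-dissipativity [11]. Duality between differential inequalities and closed measures goes back to [12, 13, 14], and converse dissipativity theorems on compact sets are given in [15]. The additional work here is to obtain a smooth storage function on the whole state space, with a margin that is quadratic at the equilibrium. Our condition at infinity is a form of semipassivity [16], and its matrix version is related to the trapping regions of [17]. The link between passivation and the minimum phase property is due to [18] for state feedback, and is developed for output feedback in [19]. Our version needs no global Lipschitz bound on the vector field. Converse theorems with polynomial or rational Lyapunov functions are known on bounded sets [20] and for homogeneous vector fields [21].

Section 2 formulates the problem and Section 3 contains the general results. Section 4 treats quadratic affine systems, Section 5 presents three case studies, and Section 6 concludes.

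**Notation.** Smooth means $C^\infty$, and $C_c^\infty(\Omega)$ is the space of smooth functions with compact support in $\Omega$. Gradients are column vectors and $\|\cdot\|$ is the Euclidean norm. The letter $c$ denotes positive constants that may change from line to line. We fix a smooth even function $\chi:\mathbb R\to[0,1]$ that is nonincreasing on $[0,\infty)$, equals one on $[-1,1]$ and vanishes outside $[-2,2]$. We set $\theta_j(t):=\int_0^t\chi(\tau/j)\,d\tau$.

## 2. Problem Formulation

We study the pH system

$$
\dot x=F(x)\nabla H(x)+Gu,\qquad y=G^\top\nabla H(x),\qquad F:=J-R, \tag{1}
$$

with smooth data, $x\in\mathbb R^n$, $J=-J^\top$ and $R=R^\top\ge0$. The constant matrix $G\in\mathbb R^{n\times m}$ has rank $m<n$.

Fix a steady state $(\bar x,\bar u)$ with output $\bar y$. Write $\xi=x-\bar x$, $\tilde u=u-\bar u$, $\tilde y=y-\bar y$, $s=\nabla H(x)$ and $\bar s=\nabla H(\bar x)$. Let $f(x):=F(x)s+G\bar u$, so that $f(\bar x)=0$, and let $A$ be the Jacobian of $f$ at $\bar x$. The shifted Hamiltonian, its dissipation rate and a weight are defined by

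$$
\mathcal H:=H(x)-H(\bar x)-\bar s^\top\xi,\qquad d:=-(s-\bar s)^\top f,\qquad w:=\|\xi\|^2+\|s-\bar s\|^2 .
$$

Thus $\dot{\mathcal H}=\tilde u^\top\tilde y-d$.

**Definition 1.** Let $\gamma\in\mathbb R$. System (1) is *shifted passive with shortage $\gamma$* if there are a smooth storage function $V:\mathbb R^n\to\mathbb R_{\ge0}$ and $\epsilon\ge0$ such that

$$
\nabla V^\top(f+G\tilde u)\le\tilde u^\top\tilde y+\gamma\|\tilde y\|^2-\epsilon w\qquad\text{for all }x,u. \tag{2}
$$

The property and the storage function are called *strict* if $\epsilon>0$. When no shortage is mentioned, $\gamma=0$.

The monotonicity hypothesis of [1] gives $d\ge0$. The stronger hypothesis used there for global asymptotic stability gives $d\ge\epsilon w$. In both cases $V=\mathcal H$.

The following assumption holds throughout.

**Assumption 1.** The matrix $R$ is bounded and $\|J(x)\|\le c(1+\|x\|+\|\nabla H(x)\|)$.

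By skew-symmetry of $J$, every $\sigma\in\mathbb R^n$ satisfies

$$
-(s-\sigma)^\top f=s^\top Rs+\sigma^\top Fs-(s-\sigma)^\top G\bar u. \tag{3}
$$

Assumption 1 and (3) with $\sigma=\bar s$ give $|d|+\|f\|\le c(1+w)$. Near $\bar x$ we have $d=O(\|\xi\|^2)$ and $f=O(\|\xi\|)$. Hence

$$
|d|\le cw,\qquad \|f\|\le c(\sqrt w+w). \tag{4}
$$

**Remark 2.** Theorem 6 and Proposition 9 use Assumption 1 only through (4). They remain true for every system (1) if $|d|+\|f\|^2/(1+\|f\|)$ is added to $w$, since this enforces (4).

They also apply with any shortage $\gamma$. Replace $f$ by $f-\gamma G\tilde y$, which turns $d$ into $d+\gamma\|\tilde y\|^2$ and preserves (4).

## 3. Main Results

We first characterize strict shifted passivity, and then turn to stability and to output feedback.

### 3.1. Shifted passivity

Let $q:=n-m$, and let $N\in\mathbb R^{q\times n}$ have orthonormal rows and satisfy $NG=0$. The unactuated state $z:=N\xi$ obeys $\dot z=g(x):=Nf(x)$ for every input. For smooth $W:\mathbb R^q\to\mathbb R$, put $\mathcal LW(x):=\nabla W(z)^\top g(x)$. The following is a form of the Hill–Moylan conditions [3].

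**Lemma 3.** *A smooth function $V$ satisfies (2) if and only if $V=\mathcal H+W(z)$ for a smooth $W$ with*

$$
d+\gamma\|\tilde y\|^2-\mathcal LW\ge\epsilon w .
$$

**Proof.** Inequality (2) is affine in $\tilde u$, so it forces $G^\top\nabla V=\tilde y=G^\top\nabla\mathcal H$. This says that $V-\mathcal H$ is constant along $\operatorname{im}G=\ker N$. For such $V$, inequality (2) is the displayed inequality. ∎

To eliminate $W$, we record the position, velocity and dissipation rate of the system on the time scale $w\,dt$. Let

$$
\Gamma:=\operatorname{closure}\Big\{\Big(z,\ \frac{g(x)}{w(x)},\ \frac{d(x)}{w(x)}\Big):x\ne\bar x\Big\}\subset\mathbb R^q\times\mathbb R^q\times\mathbb R,
$$

and denote its points by $(z,v,\delta)$. Since $\|z\|^2\le w$, the bounds (4) give

$$
|\delta|\le c\ \text{ on }\Gamma,\qquad \|v\|\le c(1+\|z\|^{-1})\ \text{ on }\Gamma\cap\{z\neq0\}. \tag{5}
$$

In particular, the part of $\Gamma$ over a compact subset of $\mathbb R^q\setminus\{0\}$ is compact.

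**Definition 4.** A finite positive Borel measure $\nu$ on $\Gamma$ is *balanced* if $\int\nabla\phi(z)^\top v\,d\nu=0$ for all $\phi\in C_c^\infty(\mathbb R^q\setminus\{0\})$.

For example, take a periodic solution of (1) under any input, and carry the measure $w\,dt$ on one period to $\Gamma$. The result is balanced, and $\int\delta\,d\nu=\oint\tilde u^\top\tilde y\,dt$. Balanced measures thus generalize steady states and cycles.

**Lemma 5.** *Let $\nu$ be balanced. Let $W$ be smooth with $\nabla W(0)=0$, and suppose that $\nabla W(z)^\top v$ is bounded above on $\Gamma$. Then this function is $\nu$-integrable and its integral is zero.*

**Proof.** We may assume $W(0)=0$. For $j\ge2$ define

$$
\chi_j(z):=\chi(\|z\|/j)-\chi(j\|z\|). \tag{6}
$$

These functions belong to $C_c^\infty(\mathbb R^q\setminus\{0\})$, take values in $[0,1]$ and increase with $j$. They equal one for $2/j\le\|z\|\le j$, and $\|\nabla\chi_j\|\le c/\|z\|$.

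Suppose first that $W$ is bounded, so that $|W|\le c\min(\|z\|^2,1)$. By (5), the functions $W\nabla\chi_j^\top v$ are uniformly bounded on $\Gamma$. They tend to zero pointwise. Testing $\nu$ with $\chi_jW$ therefore gives $\int\chi_j\nabla W^\top v\,d\nu\to0$. The positive part of $\nabla W^\top v$ is bounded, and the function vanishes where $z=0$. Monotone convergence, applied to its positive and negative parts, proves the claim.

For general $W$, apply the bounded case to $\theta_j(W)$. This gives $\int\chi(W/j)\nabla W^\top v\,d\nu=0$, and monotone convergence applies again. ∎

We can now state the main result.

**Theorem 6.** *Under Assumption 1, system (1) is strictly shifted passive if and only if the following three conditions hold.*

* **(C1)** *For some symmetric $P$, the matrix $\Pi=\nabla^2H(\bar x)+N^\top PN$ satisfies $\Pi A+A^\top\Pi<0$.*
* **(C2)** *There are a smooth $W_\infty$ and $\epsilon,r>0$ such that $\mathcal H+W_\infty(z)$ is bounded below, and $d-\mathcal LW_\infty\ge\epsilon w$ whenever $\|z\|\ge r$.*
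* **(C3)** *Every balanced probability measure satisfies $\int\delta\,d\nu>0$.*

*In that case, for every $W_\infty$ as in (C2) there are an integer $k$ and a polynomial $p$ of degree at most $2k$ such that*

$$
V=\mathcal H+W_\infty(z)+\frac{p(z)}{(1+\|z\|^2)^k} \tag{7}
$$

*is a strict storage function.*

The argument of [1] needs $d$ to be nonnegative at every state. Condition (C3) lets $d$ be negative, provided that its mean over every generalized cycle is positive.

**Proof.** *Necessity.* Let $V=\mathcal H+W$ be a strict storage function. Condition (C2) holds with $W_\infty=W$. Proposition 9 below, whose proof is independent of this theorem, gives $\nabla W(0)=0$ and (C1) with $P=\nabla^2W(0)$. By Lemma 3 and continuity, $\delta-\nabla W^\top v\ge\epsilon$ on $\Gamma$. Since $\delta$ is bounded, Lemma 5 applies. It gives $\int\delta\,d\nu\ge\epsilon$ for every balanced probability measure.

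*Sufficiency, step 1: small and large $z$.* Choose a smooth $W_0$ that equals $\frac12z^\top Pz$ near zero and $W_\infty$ outside a ball. Define the continuous function

$$
h:=\delta-\nabla W_0(z)^\top v\qquad\text{on }\Gamma .
$$

We claim that there are $\epsilon_0,r_1,r_2>0$ with

$$
h\ge\epsilon_0\qquad\text{whenever }\|z\|<r_1\text{ or }\|z\|>r_2. \tag{8}
$$

It suffices to check this at the points of $\Gamma$ generated by states $x\neq\bar x$. For large $z$ it is (C2). Near $\bar x$ we have $w\le c\|\xi\|^2$ and

$$
d-\mathcal LW_0=-\tfrac12\xi^\top(\Pi A+A^\top\Pi)\xi+O(\|\xi\|^3).
$$

So (C1) gives a positive lower bound for $h$ at the states with $0<\|\xi\|\le r_0$, for some $r_0>0$.

If the claim failed, there would be states with $\|\xi_j\|\ge r_0$, $z_j\to0$ and $\limsup h\le0$. By (4), the pairs $(v_j,\delta_j)$ are bounded. A subsequence then converges to a point $(0,v,\delta)\in\Gamma$ with $\delta\le0$. The Dirac measure at this point is balanced, which contradicts (C3). This proves (8).

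The rest of $\Gamma$ is compact, so $h$ is bounded below. Hence $\nabla W_0^\top v$ is bounded above.

*Step 2: a compactly supported correction.* In the Banach space $C_b(\Gamma)$ of bounded continuous functions, consider

$$
\mathcal O:=\{\beta:\ \inf_\Gamma(h-\beta)>0\},\qquad
\mathcal S:=\{\nabla\phi(z)^\top v:\ \phi\in C_c^\infty(\mathbb R^q\setminus\{0\})\}.
$$

The set $\mathcal O$ is nonempty, open and convex. The set $\mathcal S$ is a subspace of compactly supported functions.

Suppose that they are disjoint. The Hahn–Banach theorem gives a nonzero continuous functional $\Lambda$ with $\Lambda=0$ on $\mathcal S$ and $\Lambda\le0$ on $\mathcal O$. Subtracting a nonnegative function from an element of $\mathcal O$ leaves it in $\mathcal O$, so $\Lambda$ is positive. Normalize it by $\Lambda(1)=1$. By continuity, $\Lambda(\beta)\le0$ for every $\beta\in C_b(\Gamma)$ with $\beta\le h$.

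By the Riesz theorem, on functions with compact support in $\Gamma\cap\{z\ne0\}$ the functional $\Lambda$ is integration against a measure $\nu$ on that set. This measure has mass at most one, and it is balanced because $\Lambda$ vanishes on $\mathcal S$.

For large $j$, (6) and (8) show that the bounded function $\chi_jh+\epsilon_0(1-\chi_j)$ is at most $h$. Therefore

$$
0\ge\int\chi_jh\,d\nu+\epsilon_0\Big(1-\int\chi_j\,d\nu\Big).
$$

Let $j\to\infty$ and apply Lemma 5 to $W_0$. We obtain

$$
0\ge\int\delta\,d\nu+\epsilon_0\big(1-\nu(\Gamma)\big).
$$

If $\nu=0$, the right side equals $\epsilon_0$. Otherwise it is positive by (C3). This contradiction shows that $\mathcal O$ meets $\mathcal S$.

Consequently, some $W_1=W_0+\phi$ satisfies $d-\mathcal LW_1\ge\epsilon_1w$ with $\epsilon_1>0$. The difference $\phi_1:=W_1-W_\infty$ has compact support.

*Step 3: a rational correction.* Let

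$$
\zeta(z):=\frac{(1,z)}{\sqrt{1+\|z\|^2}},\qquad
\mathcal A:=\Big\{\frac{p(z)}{(1+\|z\|^2)^k}:\ k\ge0,\ \deg p\le2k\Big\}.
$$

The map $\zeta$ takes values in the unit sphere of $\mathbb R^{q+1}$ and has bounded first and second derivatives. The set $\mathcal A$ consists exactly of the even polynomials in $\zeta(z)$.

The function $(\zeta_0,\zeta')\mapsto\phi_1(\zeta'/\zeta_0)$, set to zero where $\zeta_0=0$, is smooth and even on $\mathbb R^{q+1}\setminus\{0\}$. Near the sphere it can be approximated in $C^2$ by polynomials, and hence by even polynomials. So there are $\psi\in\mathcal A$ for which the first and second derivatives of $\psi-\phi_1$ are uniformly as small as we wish on $\mathbb R^q$.

Adding a small term $a^\top z/(1+\|z\|^2)$ makes $\nabla\psi(0)=\nabla\phi_1(0)$. For any $\eta>0$ we can therefore arrange that

$$
\|\nabla(\psi-\phi_1)\|\le\eta\min(\|z\|,1).
$$

By (5), $|\mathcal L(\psi-\phi_1)|\le c\eta w$, with $c$ independent of $\eta$. For small $\eta$ this gives $d-\mathcal L(W_\infty+\psi)\ge\epsilon_1w/2$.

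Finally, $\psi$ is bounded, so $\mathcal H+W_\infty+\psi$ is bounded below. Adding a constant to $\psi$ makes it nonnegative, and Lemma 3 completes the proof. ∎

Condition (C2) still contains an unknown function. The pH structure often provides it.

**Proposition 7.** *Suppose that $R(x)\ge R^*>0$ for a constant matrix $R^*$, and that $\liminf_{\|x\|\to\infty}x^\top\nabla H(x)/\|x\|^2>0$. Suppose also that some $\sigma\in\mathbb R^n$ satisfies*

$$
G^\top\sigma=\bar y,\qquad \|J(x)\sigma\|=o(\|\nabla H(x)\|)\quad\text{as }\|x\|\to\infty .
$$

*Then (C2) holds with a linear $W_\infty$. If $J$ is bounded, one can take $\sigma=\bar s$ and $W_\infty=0$.*

**Proof.** Since $G^\top(\bar s-\sigma)=0$, the function $W_\infty:=(\bar s-\sigma)^\top\xi$ depends only on $z$. Up to a constant, $\mathcal H+W_\infty$ equals $H-\sigma^\top x$. This is bounded below because $H$ grows at least quadratically. As $\|x\|\to\infty$ we have $w=O(\|s\|^2)$, and (3) gives $d-\mathcal LW_\infty=s^\top Rs+o(\|s\|^2)$. ∎

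With one unactuated state, (C3) reduces to inequalities at pairs of points.

**Corollary 8.** *If $m=n-1$, condition (C3) in Theorem 6 is equivalent to the following two conditions.*

1. *$\delta>0$ at every point of $\Gamma$ with $zv=0$.*
2. *$v_1\delta_2>v_2\delta_1$ for all $(z,v_1,\delta_1),(z,v_2,\delta_2)\in\Gamma$ with $v_1>0>v_2$.*

**Proof.** For necessity, apply (C3) to Dirac measures, and to two-point measures with weights proportional to $-v_2$ and $v_1$.

Conversely, let $\nu$ be a balanced probability measure. The projection of $v\,d\nu$ to the $z$-axis has zero distributional derivative on each open half-line, so it is a multiple of Lebesgue measure there. By (5) it has finite variation on $|z|\ge1$, so the multiple is zero. Thus the conditional measures satisfy $\int v\,d\nu_z=0$ for $\nu$-almost every $z\ne0$.

If such a $\nu_z$ is not concentrated on $v=0$, integrating the second condition over pairs gives $\int_{v\ne0}\delta\,d\nu_z>0$. The first condition covers all remaining points. ∎

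### 3.2. Stability of forced equilibria

Definition 1 does not require a storage function to have a minimum at $\bar x$ or to be radially unbounded. For strict storage functions both properties follow.

**Proposition 9.** *Let $V$ be a strict storage function. Then $V-V(\bar x)$ is positive definite about $\bar x$ and radially unbounded, and $\Pi=\nabla^2V(\bar x)$ satisfies $\Pi A+A^\top\Pi<0$. The matrix $A$ is Hurwitz, and $\bar x$ is globally asymptotically stable for $u=\bar u$.*

**Proof.** Along a solution with $u=\bar u$ we have $\epsilon\int w\,dt\le V(x(0))$. By (4),

$$
\|x(t_2)-x(t_1)\|\le c(t_2-t_1)+c\int_{t_1}^{t_2}w\,dt .
$$

The solution therefore exists for all $t\ge0$ and is uniformly continuous. As $\xi$ is square integrable, it tends to zero. Hence

$$
V(x(0))-V(\bar x)\ge\epsilon\int_0^\infty w\,dt .
$$

The integral is positive if $x(0)\ne\bar x$. It is also at least $(\|\xi(0)\|-1)/c$, because $\|f\|\le cw$ where $\|\xi\|\ge1$. Thus $V-V(\bar x)$ is a radially unbounded strict Lyapunov function.

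In particular, $\nabla V(\bar x)=0$ and $\Pi\ge0$. The second-order terms of $\nabla V^\top f\le-\epsilon\|\xi\|^2$ give $\Pi A+A^\top\Pi\le-2\epsilon I$. Evaluating this on the eigenvectors of $A$ shows that $A$ is Hurwitz. ∎

### 3.3. Shifted passivity by output feedback

A shortage $\gamma$ is removed by the feedback $u=\bar u-\gamma\tilde y+u_{\rm new}$. We now determine when some finite $\gamma$ suffices.

**Assumption 2.** There is $\mu>0$ with $\nabla^2H\ge\mu I$, and $\|\nabla H(x)\|\le c(1+\|x\|)$.

Under this assumption $w\le c\|\xi\|^2$. Each affine space $\{x:N\xi=z\}$ contains exactly one point $\pi(z)$ with $\tilde y=0$, namely the minimizer of $\mathcal H$. The map $\pi$ is smooth by the implicit function theorem, and $\pi(0)=\bar x$.

Write $e:=x-\pi(z)=G\alpha$. Strong convexity gives $\mu\|e\|^2\le\alpha^\top\tilde y$, and so

$$
\|e\|\le c\|\tilde y\|. \tag{9}
$$

The zero dynamics is $\dot z=g_0(z):=g(\pi(z))$. We call (1) *minimum phase* if $z=0$ is globally asymptotically stable for this equation and the Jacobian of $g_0$ at zero is Hurwitz.

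**Theorem 10.** *Under Assumptions 1 and 2, the following are equivalent.*

1. *System (1) is strictly shifted passive with some shortage.*
2. *System (1) is minimum phase, and (C2) holds with $d+\gamma_0\|\tilde y\|^2$ in place of $d$, for some $\gamma_0$.*

*If they hold, then shifted passivity with shortage $\gamma$ implies strict shifted passivity with every shortage $\gamma'>\gamma$.*

**Proof.** *1 implies 2.* Let $V$ be a strict storage function with some shortage. The version of (C2) follows from Lemma 3. By Proposition 9 and Remark 2, $U:=V\circ\pi-V(\bar x)$ is positive definite and radially unbounded.

At $x=\pi(z)$, the vector $\frac{\partial\pi}{\partial z}g_0-f$ lies in $\ker N=\operatorname{im}G$, while $G^\top\nabla V=\tilde y=0$. Hence

$$
\nabla U^\top g_0=\nabla V^\top f\le-\epsilon\|z\|^2 .
$$

This gives global asymptotic stability. The second-order terms give the Hurwitz property, as in Proposition 9.

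*2 implies 1.* By Kurzweil's converse theorem [22], the zero dynamics has a smooth, positive definite, radially unbounded Lyapunov function with negative definite derivative. Add a large multiple of it to a local quadratic Lyapunov function that has been cut off outside a small ball. The sum $Z$ is nonnegative and radially unbounded. On every ball it satisfies $\nabla Z^\top g_0\le-a\|z\|^2$ for some $a>0$.

Take $W_\infty,\epsilon,r$ from (C2), and alter $W_\infty$ inside $\|z\|<r$ so that it vanishes near zero. Choose $j>\max_{\|z\|\le r}Z$ and set

$$
W:=W_\infty+K\theta_j(Z),\qquad \rho:=d+\gamma_0\|\tilde y\|^2-\mathcal LW .
$$

For large $K$ we have

$$
\rho(\pi(z))\ge\epsilon\|z\|^2\qquad\text{for all }z. \tag{10}
$$

For $\|z\|\ge r$, this follows from (C2) and $\theta_j'\ge0$. For $\|z\|\le r$, the term containing $K$ contributes at least $Ka\|z\|^2$, and the others are $O(\|z\|^2)$. Fix such a $K$.

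There is $r'\ge r$ such that $\theta_j(Z)$ is constant for $\|z\|\ge r'$. In that region $\rho\ge\epsilon w$. In the slab $\|z\|\le r'$ we have $\|\nabla W\|\le c\|z\|$, and so

$$
|\rho|\le c\|\xi\|^2,\qquad\|\xi\|\le c(\|z\|+\|e\|).
$$

The part of the slab with $\|e\|\le1$ is compact, and $\|\nabla\rho\|\le c\|\xi\|$ there. So (10) and the mean value theorem give $\rho\ge\epsilon\|z\|^2-c\|e\|(\|z\|+\|e\|)$. On the part with $\|e\|\ge1$ we have $\|z\|\le r'\|e\|$, so $\rho\ge-c\|e\|^2$. In both cases

$$
\rho\ge\tfrac\epsilon2\|z\|^2-c\|e\|^2 .
$$

By (9), a large $\gamma_1$ gives $\rho+\gamma_1\|\tilde y\|^2\ge\epsilon'w$ on the slab for some $\epsilon'\in(0,\epsilon]$, and therefore everywhere. Since $\mathcal H+W$ is bounded below, Lemma 3 yields statement 1.

For the last claim, let $V_1$ be a storage function with shortage $\gamma$, and let $V_2$ be a strict one with shortage $\gamma_2$. For $0<t<1$, the function $(1-t)V_1+tV_2$ is strict with shortage $(1-t)\gamma+t\gamma_2$. This is below $\gamma'$ for small $t$. ∎

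**Remark 11.** Suppose the statements of Theorem 10 hold, and let $\gamma^*$ be the infimum of the shortages for which (C1)–(C3) hold. Then (1) is shifted passive in the non-strict sense of [1] if $\gamma^*<0$, and it is not if $\gamma^*>0$. Only $\gamma^*=0$ is left undecided.

Moreover, for $\gamma>\gamma^*$ and $K_I=K_I^\top>0$, the PI controller $u=-\gamma\tilde y-K_Ix_c$, $\dot x_c=\tilde y$ is globally asymptotically stabilizing. To see this, put $\tilde x_c=x_c+K_I^{-1}\bar u$ and apply LaSalle's principle to $V+\frac12\tilde x_c^\top K_I\tilde x_c$, whose derivative is at most $-\epsilon w$.

## 4. Application to Quadratic Affine Systems

As in [1], let

$$
H=\tfrac12x^\top Qx,\qquad F(x)=F_0+\sum_{i=1}^nF_ix_i,
$$

with $Q>0$, $F_0+F_0^\top=-2R_0\le0$, and $F_i$ skew-symmetric for $i\ge1$. Assumptions 1 and 2 hold. With $e_i$ the standard basis vectors, define

$$
B_\sigma:=\sum_{i=1}^nF_i\sigma e_i^\top Q^{-1}.
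$$

Then $d=(s-\bar s)^\top(R_0-B_{\bar s})(s-\bar s)$, and the test of [1] is $B_{\bar s}+B_{\bar s}^\top-2R_0\le0$. We impose a test of this kind only at infinity.

**Assumption 3.** There is a polynomial $W_\infty(z)$ of degree at most two such that $\mathcal H+W_\infty$ and $d-\mathcal LW_\infty$ are polynomials of degree two with positive definite Hessians.

This amounts to linear equations and linear matrix inequalities in the coefficients of $W_\infty$, and it implies (C2). By (3), it holds with $W_\infty=(\bar s-\sigma)^\top\xi$ whenever

$$
B_\sigma+B_\sigma^\top-2R_0<0\qquad\text{for some }\sigma\text{ with }G^\top\sigma=\bar y. \tag{11}
$$

The vector $\sigma$ need not correspond to an equilibrium.

**Theorem 12.** *A quadratic affine system satisfying Assumption 3 is strictly shifted passive if and only if, for some $k$, there are $\epsilon>0$ and a polynomial $p(z)$ of degree at most $2k$ such that*

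$$
(1+\|z\|^2)^{k+1}\Big[d-\mathcal L\Big(W_\infty+\frac p{(1+\|z\|^2)^k}\Big)-\epsilon\|\xi\|^2\Big] \tag{12}
$$

*is a sum of squares of polynomials in $\xi$.*

For fixed $k$ this is a semidefinite program. For $k=0$ and $W_\infty=0$ it is the strict form of the test in [1].

**Proof.** Sufficiency follows from Lemma 3, because $w\le c\|\xi\|^2$ and (7) is bounded below.

For necessity, Theorem 6 gives $\psi\in\mathcal A$ and $\epsilon>0$ with

$$
\rho:=d-\mathcal L(W_\infty+\psi)\ge2\epsilon\|\xi\|^2 .
$$

Put $\ell=\nabla\psi(0)$ and write

$$
\rho=\big[d-\mathcal LW_\infty-\ell^\top g\big]-(\nabla\psi-\ell)^\top g .
$$

By Proposition 9, $\nabla W_\infty(0)+\ell=0$. The bracket is thus a polynomial of degree at most two that is $O(\|\xi\|^2)$, so it is a quadratic form.

The entries of $\nabla\psi-\ell$ belong to $\mathcal A$ and vanish at zero. Hence $\nabla\psi-\ell=E(z)z$ for a matrix $E$ with entries in $\mathcal A$. Each entry of $g$ is a linear form plus a quadratic form in $\xi$. Using $E(z)z$ against the linear forms, we find a symmetric matrix $M$ of even polynomials such that

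$$
\rho-\epsilon\|\xi\|^2=\xi^\top M(\zeta(z))\,\xi\ \ge\epsilon\|\xi\|^2. \tag{13}
$$

For $\zeta=(\zeta_0,\zeta')$ on the unit sphere, define

$$
S(\zeta):=N^\top\big(\|\zeta'\|^2I-\zeta'\zeta'^\top\big)N\ge0 .
$$

Then $\xi^\top S(\zeta(z))\xi=0$. We claim that $\eta^\top S(\zeta)\eta=0$ implies $\eta^\top M(\zeta)\eta\ge\epsilon\|\eta\|^2$.

If $\zeta'=0$, put $\xi=t\eta$ in (13), divide by $t^2$ and let $t\to0$. If $\zeta'\ne0$, then $\eta=\eta_0+tN^\top\zeta'$ with $N\eta_0=0$ and $t\in\mathbb R$. When $t\zeta_0\ne0$, the state $\xi=\eta/(t\zeta_0)$ has $\zeta(z)=\pm\zeta$, and (13) gives the claim. The case $t\zeta_0=0$ follows by continuity in $(t,\zeta)$.

By the claim and compactness, $M+KS$ is positive definite on the sphere for large $K$. We now use a special case of the matrix Positivstellensatz of Scherer and Hol [23]: a symmetric polynomial matrix that is positive definite on the unit sphere equals $T^\top T$ there, for some rectangular polynomial matrix $T$.

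Apply this to $M+KS$, and let $T_e$ and $T_o$ be the even and odd parts of $T$. Averaging over $\pm\zeta$ gives

$$
\rho-\epsilon\|\xi\|^2=\|T_e(\zeta(z))\xi\|^2+\|T_o(\zeta(z))\xi\|^2 .
$$

Each term is a sum of squares of polynomials divided by an integer power of $1+\|z\|^2$. The latter is itself a sum of squares, and $\psi$ can be written with any sufficiently large exponent $k$. So (12) is a sum of squares for large $k$. ∎

**Remark 13.** Suppose that $m=n-1$ and that the linear part $g_1$ and the quadratic part $g_2$ of $g$ are both nonzero. Then the test of [1] is already necessary for shifted passivity. Indeed, for almost every $\xi$, the function $g$ vanishes at the nonzero multiple $-\xi\,g_1(\xi)/g_2(\xi)$. Lemma 3 gives $d\ge0$ there, and $d$ is a quadratic form. Section 5.2 shows that necessity fails with two unactuated states.

## 5. Case Studies

All three systems below are quadratic affine. In the first two, a quadratic correction of the classical energy–Casimir type [3] suffices. The third needs the general theory.

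### 5.1. Sixth-order synchronous generator with a resistive load

The model in [1] is

$$
\begin{aligned}
\dot\psi_d&=-rI_d-\omega\psi_q, &\dot\psi_q&=-rI_q+\omega\psi_d,\\
\dot\psi_{kd}&=-R_{kd}I_{kd}, &\dot\psi_{kq}&=-R_{kq}I_{kq},\\
\dot\psi_f&=-R_fI_f+V_f, & m_r\dot\omega&=\psi_qI_d-\psi_dI_q-r_m\omega+\tau .
\end{aligned}
$$

Here $u=(V_f,\tau)$ and $y=(I_f,\omega)$. The resistances, the inertia $m_r$ and the friction $r_m$ are positive. The fluxes are obtained from the currents through a constant inductance matrix $L>0$ that does not couple the $d$ and $q$ axes. Let $M_d$ be the mutual inductance of the windings $d$ and $kd$.

**Proposition 14.** *For all such parameters and at every steady state, the generator is strictly shifted passive with some shortage. If $\bar\omega^2M_d^2>4rR_{kd}$, then $\mathcal H$ is not a storage function for any shortage.*

**Proof.** Let $\varphi=(\psi_d,\psi_q,\psi_{kd},\psi_{kq})$ and $z=\varphi-\bar\varphi$. Let $i$ collect the deviations of the corresponding currents. Put $D=\operatorname{diag}(r,r,R_{kd},R_{kq})$ and $Ez=(-z_2,z_1,0,0)$. Then

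$$
g=-Di+\omega Ez+(\omega-\bar\omega)E\bar\varphi .
$$

The matrix $D^{-1}E=E/r$ is skew-symmetric. So $Z=\frac12z^\top D^{-1}z$ satisfies

$$
\mathcal LZ=-z^\top i+(\omega-\bar\omega)z^\top E\bar\varphi/r,
$$

which is a quadratic form in $\xi$.

On the subspace $\tilde y=0$ we have $z=L_0i$, where $L_0>0$ is a principal submatrix of $L$. Hence $d-K\mathcal LZ$ is positive definite on this subspace for large $K$. It follows that $d-K\mathcal LZ+\gamma\|\tilde y\|^2$ is positive definite for large $\gamma$, and Lemma 3 applies.

If $\tilde y=0$ and $i_d=i_{kq}=0$, then

$$
d=-i^\top g=ri_q^2+R_{kd}i_{kd}^2-\bar\omega M_di_qi_{kd}.
$$

This form is indefinite under the stated inequality. ∎

By Remark 11, a PI controller with sufficiently large proportional gain globally stabilizes any given steady state of this model.

### 5.2. Damped rigid body with one torque input

Consider

$$
\begin{aligned}
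m_1\dot\omega_1&=a_1\omega_2\omega_3-r_1\omega_1+u,\\
m_2\dot\omega_2&=a_2\omega_1\omega_3-r_2\omega_2,\\
m_3\dot\omega_3&=a_3\omega_1\omega_2-r_3\omega_3,
\end{aligned}
\qquad y=\omega_1 .
$$

Here $m_i,r_i>0$ and $(a_1,a_2,a_3)=(m_2-m_3,\,m_3-m_1,\,m_1-m_2)$. The steady state is $(\Omega,0,0)$, with $\bar u=r_1\Omega$. This is the single-axis case of [1], with the disturbance regarded as the input. The condition obtained there is $a_1^2\Omega^2<4r_2r_3$.

**Proposition 15.** *This system is strictly shifted passive if and only if $a_2a_3\Omega^2<r_2r_3$.*

**Proof.** The zero dynamics is linear, and it is Hurwitz exactly under this inequality. Necessity follows from Theorem 10.

For sufficiency, take $\alpha,\beta>0$ with $\alpha a_2+\beta a_3=-a_1$, and let

$$
V=\tfrac12\big(m_1\tilde y^2+\alpha m_2\omega_2^2+\beta m_3\omega_3^2\big).
$$

Then

$$
\dot V=\tilde u\tilde y-r_1\tilde y^2-\alpha r_2\omega_2^2-\beta r_3\omega_3^2-a_1\Omega\,\omega_2\omega_3 ,
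$$

so we need $4\alpha\beta r_2r_3>a_1^2\Omega^2$. If $a_2a_3>0$, choose $\alpha=-a_1/(2a_2)$ and $\beta=-a_1/(2a_3)$. If $a_2a_3\le0$, choose $\alpha=1+t|a_3|$ and $\beta=1+t|a_2|$ with $t$ large. When $a_2=a_3=0$ we have $a_1=0$, and any $t$ works. ∎

Rotation about the axis of largest or smallest inertia is thus shifted passive at every speed. As a stability threshold, the inequality is familiar from the forced triplet of hydrodynamics [24].

### 5.3. A system without a polynomial storage function

Globally stable systems without polynomial Lyapunov functions are known [25]. The following is a counterpart for shifted passivity within the class of [1].

Let $x=(a,b)\in\mathbb R^3\times\mathbb R^3$, $H=\frac12\|x\|^2$, $\kappa>0$, and

$$
\dot a=-\kappa a-b+u,\qquad \dot b=a-b+a\times b+b_2(-b_3,0,b_1)^\top,\qquad y=a. \tag{14}
$$

Here $R_0=\operatorname{diag}(\kappa I,I)$, and the state-dependent part of $J$ acts only within the $b$-block. We take the steady state $\bar a=\bar b=(\lambda,0,0)^\top$ with $\lambda>2$.

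**Proposition 16.** *For all sufficiently large $\kappa$, system (14) is strictly shifted passive, and one of the programs in Theorem 12 is feasible. For no $\kappa>0$ and no shortage does it have a polynomial storage function, even a non-strict one.*

**Proof.** The vector $\sigma=(\bar a,0)$ has $B_\sigma=0$, so (11) holds. With $z=b-\bar b$, the zero dynamics is

$$
g_0(z)=\big(-z_1-z_2z_3,\ \ -z_2-\lambda z_3,\ \ -z_3+2\lambda z_2+z_1z_2\big)^\top .
$$

The function $Z=z_1^2+2z_2^2+z_3^2$ satisfies $\nabla Z^\top g_0=-2Z$, so the system is minimum phase. A shortage $\gamma$ has the same effect as replacing $\kappa$ by $\kappa+\gamma$. Theorems 10 and 12 now give the first assertion.

For the second, it suffices to treat shortage zero with arbitrary $\kappa>0$. By Lemma 3, a polynomial storage function has the form $\frac12\|\tilde y\|^2+U(z)$, where $U\ge0$ is a polynomial of some degree $k$. We have $g=g_0+\tilde y+\tilde y\times b$. Maximizing the dissipation inequality over $\tilde y$ gives

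$$
\|Y\|^2\le-4\kappa\nabla U^\top g_0,\qquad Y:=\nabla U+b\times\nabla U-z. \tag{15}
$$

Hence $2\deg Y\le k+1$.

If $k\ge3$, then $b^\top Y=b^\top\nabla U-b^\top z$ has degree $k$ by Euler's identity, so $\deg Y\ge k-1$. This forces $k=3$, which is impossible for a nonnegative polynomial. Thus $k\le2$ and $\deg Y\le1$.

The quadratic part $z\times(\nabla^2U\,z)$ of $Y$ must then vanish, so $\nabla U=\alpha z+\ell$ with $\alpha\in\mathbb R$. The function $\nabla U^\top g_0$ is nonpositive and vanishes at zero. Its linear part is therefore zero. Since the Jacobian of $g_0$ at zero is invertible, $\ell=0$.

Next, $z^\top g_0=-\|z\|^2+\lambda z_2z_3$ takes both signs, so $\alpha=0$. Now (15) reads $\|z\|^2\le0$ for all $z$, a contradiction. ∎

## 6. Conclusion

Under a growth bound, strict shifted passivity of a pH system is determined by its linearization, its behavior at infinity, and the mean dissipation of the shifted Hamiltonian over generalized cycles. Neither convexity nor pointwise monotonicity is needed. For strongly convex Hamiltonians of quadratic growth we obtained an exact criterion for passivation by a constant output gain. For quadratic affine systems satisfying Assumption 3 we obtained a complete sequence of semidefinite tests. The non-strict boundary case, a bound on the order $k$, and state-dependent input matrices are not settled here.

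## 7. References

[1] N. Monshizadeh, P. Monshizadeh, R. Ortega, and A. van der Schaft, "Conditions on shifted passivity of port-Hamiltonian systems," arXiv:1711.09065, 2017.

[2] J. C. Willems, "Dissipative dynamical systems, Part I: General theory," *Arch. Ration. Mech. Anal.*, vol. 45, 1972.

[3] A. van der Schaft, *L2-Gain and Passivity Techniques in Nonlinear Control*, 3rd ed. Springer, 2017.

[4] B. Jayawardhana, R. Ortega, E. García-Canseco, and F. Castaños, "Passivity of nonlinear incremental systems: Application to PI stabilization of nonlinear RLC circuits," *Systems & Control Letters*, vol. 56, 2007.

[5] B. Maschke, R. Ortega, and A. van der Schaft, "Energy-based Lyapunov functions for forced Hamiltonian systems with dissipation," *IEEE Trans. Automat. Control*, vol. 45, 2000.

[6] J. W. Simpson-Porco, "Equilibrium-independent dissipativity with quadratic supply rates," arXiv:1709.06986, 2017.

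[7] M. K. Camlibel and A. van der Schaft, "Port-Hamiltonian systems and monotonicity," arXiv:2206.09139, 2022.

[8] Y. Kawano, K. C. Kosaraju, and J. M. A. Scherpen, "Krasovskii and shifted passivity based control," arXiv:1907.07420, 2019.

[9] C. Wu, A. van der Schaft, and J. Chen, "Stabilization of port-Hamiltonian systems based on shifted passivity via feedback," *IEEE Trans. Automat. Control*, vol. 66, 2021.

[10] G. H. Hines, M. Arcak, and A. K. Packard, "Equilibrium-independent passivity: A new definition and numerical certification," *Automatica*, vol. 47, 2011.

[11] A. van der Schaft, "Cyclo-dissipativity revisited," arXiv:2003.10143, 2020.

[12] D. Sullivan, "Cycles for the dynamical study of foliated manifolds and complex manifolds," *Invent. Math.*, vol. 36, 1976.

[13] R. Vinter, "Convex duality and nonlinear optimal control," *SIAM J. Control Optim.*, vol. 31, 1993.

[14] R. Mañé, "Generic properties and problems of minimizing measures of Lagrangian systems," *Nonlinearity*, vol. 9, 1996.

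[15] T. Faulwasser, M. Korda, C. N. Jones, and D. Bonvin, "On turnpike and dissipativity properties of continuous-time optimal control problems," arXiv:1509.07315, 2015.

[16] A. Yu. Pogromsky, "Passivity based design of synchronizing systems," *Int. J. Bifurcation and Chaos*, vol. 8, 1998.

[17] M. Schlegel and B. R. Noack, "On long-term boundedness of Galerkin models," *J. Fluid Mech.*, vol. 765, 2015.

[18] C. I. Byrnes, A. Isidori, and J. C. Willems, "Passivity, feedback equivalence, and the global stabilization of minimum phase nonlinear systems," *IEEE Trans. Automat. Control*, vol. 36, 1991.

[19] A. L. Fradkov and D. J. Hill, "Exponential feedback passivity and stabilizability of nonlinear systems," *Automatica*, vol. 34, 1998.

[20] M. M. Peet, "Exponentially stable nonlinear systems have polynomial Lyapunov functions on bounded regions," *IEEE Trans. Automat. Control*, vol. 54, 2009.

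[21] A. A. Ahmadi and B. El Khadir, "On algebraic proofs of stability for homogeneous vector fields," arXiv:1803.01877, 2018.

[22] J. Kurzweil, "On the inversion of Lyapunov's second theorem on stability of motion," *Czechoslovak Math. J.*, vol. 6, 1956.

[23] C. W. Scherer and C. W. J. Hol, "Matrix sum-of-squares relaxations for robust semi-definite programs," *Math. Program.*, vol. 107, 2006.

[24] E. B. Gledzer, F. V. Dolzhansky, and A. M. Obukhov, *Systems of Hydrodynamic Type and Their Applications* (in Russian). Nauka, 1981.

[25] A. A. Ahmadi, M. Krstic, and P. A. Parrilo, "A globally asymptotically stable polynomial vector field with no polynomial Lyapunov function," in *Proc. IEEE Conference on Decision and Control*, 2011.
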